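\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}

\begin{document}

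\title{Two-Sample Inference for Gaussian-Smoothed Transport Maps:\\ The Critical Moment Order Is the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let \(T\) be the Brenier map between the Gaussian convolutions of two laws on \(\R^d\). We show that if both laws have a finite moment of order \(q>d\), then the two-sample plug-in estimator of \(T\) satisfies a root-\(n\) central limit theorem, locally uniformly and with all derivatives. The theorem covers equal and unequal laws, the influence function is bounded, and the bootstrap gives asymptotically exact confidence bands. The order \(d\) is critical. For \(d\ge2\) and \(q<d\), no estimator of the single vector \(T(0)\) has the root-\(n\) rate uniformly over a ball of \(q\)th moments, and the minimax exponent lies between \(q/(q+d)\) and \((q+2)/(q+d+4)\). After a deterministic recentering, the plug-in estimator is asymptotically Gaussian with no moment assumption. The proofs rest on an exact linear representation of the difference of two Brenier maps that needs only interior regularity.
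\end{abstract}

\noindent\textbf{Keywords:} Gaussian smoothing; Brenier map; finite moments; central limit theorem; minimax lower bound.

\noindent\textbf{MSC 2020:} 49Q22; 60F05; 62G20; 35J96

\section{Introduction}

An optimal transport cost measures how far apart two distributions are. The transport map shows where they differ and in which direction, and it underlies multivariate quantiles and ranks. Inference for the map is harder than inference for the cost. Duality gives the first variation of the cost, whereas the first variation of the map requires linearizing a Monge--Amp\`ere equation.

Gaussian smoothing is known to restore parametric rates for costs. It is natural to ask whether it does so for maps, and under which tail conditions. Let \(\gamma_\sigma=N(0,\sigma^2I_d)\) with \(\sigma>0\) fixed, and put \(\mu^\sigma=\mu*\gamma_\sigma\). For any laws \(\mu,\nu\) on \(\R^d\), exactly one gradient of a convex function pushes \(\mu^\sigma\) to \(\nu^\sigma\). We denote it by \(T_{\mu,\nu}\). It is the optimal map for the quadratic cost when second moments are finite. If \(\mu_m,\nu_n\) are the empirical measures of independent samples \(X_1,\dots,X_m\sim\mu\) and \(Y_1,\dots,Y_n\sim\nu\), the plug-in estimator is
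\[
\widehat T_{m,n}=T_{\mu_m,\nu_n}.
\]

Work on Gaussian smoothing has concentrated on the scalar \(W_p(\mu^\sigma,\nu^\sigma)\). Rates appear in \cite{GG,GGNP,NGK}, limit laws in \cite{GKNR}, and rates under low moments in \cite{CMP}. Our starting point is the paper of Yang and Zhang \cite{YZ}. It states a two-sample central limit theorem for the cost when \(\mu\ne\nu\) and moments of order \(q>d+2p\) are finite. Its argument uses consistency of the empirical smoothed potentials, for which it gives no rate or limit law. It leaves open the null case, the bootstrap, and heavier tails.

For unregularized maps between smooth densities, minimax rates are nonparametric \cite{HR}, and a pointwise central limit theorem is known on the flat torus \cite{MBNW}. Limits for empirical potentials and for scalar functionals hold on bounded convex domains in dimension at most three \cite{GMS,Kono}. Entropic maps solve a different equation and are treated in \cite{GKRS}.

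The closest analytic work is that of Gonz\'alez-Sanz and Sheng \cite{GS}; see also \cite{Loeper,CDK}. They differentiate the Brenier map by the implicit function theorem and derive a central limit theorem for a fixed smoothing kernel. That method rests on regularity up to the boundary, for densities bounded above and below on bounded convex domains. Gaussian-smoothed laws never meet these conditions, even when \(\mu\) and \(\nu\) are finitely supported. Under moment assumptions alone, the map need not be Lipschitz and the smoothed laws need not satisfy a Poincar\'e inequality. Our argument uses none of these properties, and it identifies the moment order at which root-\(n\) estimation breaks down.

Our first main result is a limit theorem. If \(\mu,\nu\) have a finite moment of order \(q>d\) and \(m/(m+n)\to\lambda\in(0,1)\), then
\[
\sqrt{\frac{mn}{m+n}}\,\bigl(\widehat T_{m,n}-T_{\mu,\nu}\bigr)\Rightarrow\GG
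\qquad\text{in }C^\infty(\R^d;\R^d),
\]
where \(\GG\) is a centered Gaussian field, and the bootstrap is consistent (Theorem~\ref{thm:clt}). The limit is nonzero unless both laws are point masses. Thus one procedure serves both the null and the alternative. For \(0<q<d\) and \(m=n\), the error on compact sets is \(O_\PP(n^{-q/(q+d)})\) (Theorem~\ref{thm:rate}).

Our second main result shows that \(d\) is the critical order. Since the influence function is bounded, one might expect tails to be irrelevant for estimation at a fixed point. This is so when \(d=1\). When \(d\ge2\) and \(q<d\), however, every estimator of \(T_{\mu,\nu}(0)\) has worst-case error at least
\[
n^{-(q+2)/(q+d+4)-o(1)}\gg n^{-1/2}
\]
over a ball of \(q\)th moments, even if \(\nu\) is known (Theorem~\ref{thm:lower}). The proof arranges the tails so that many small mass imbalances, of either sign, all push mass through the origin in the same direction.

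Section~\ref{sec:background} contains the analytic preliminaries and the exact linearization. Section~\ref{sec:rate} proves stability and rates, Section~\ref{sec:inference} the limit theorems, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:ext} treats other kernels and lists what remains open.

\section{Background}\label{sec:background}

\subsection{Notation and regularity preliminaries}

Write \(M_q(\mu)=\int(1+|x|^q)\,d\mu\), and let \(\varphi_\sigma\) be the density of \(\gamma_\sigma\). The open ball of radius \(R\) about the origin is \(B_R\), and \(\|\cdot\|_{k,R}\) is the norm of \(C^k(\overline B_R)\). These norms define the topology of \(C^\infty\). Constants \(C\) may change between occurrences and never depend on sample sizes.

Let \(\cF\) be the set of strictly positive smooth probability densities \(f\) on \(\R^d\) with \(\nabla f\in L_1\). It contains \(\varphi_\sigma*\mu\) for every law \(\mu\). We give \(\cF\) the topology of \(C^\infty\). Convergence in \(\cF\) implies convergence in \(L_1\) by Scheff\'e's lemma, but involves no uniform bound on \(\|\nabla f\|_1\). Perturbations belong to the Fr\'echet space
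\[
E=\Bigl\{h\in C^\infty\cap L_1:\int h=0\Bigr\},
\qquad\text{with norms}\quad [h]_{k,R}=\|h\|_1+\|h\|_{k,R}.
\]

We use two external facts. First, by \cite{McCann}, any two probability densities \(f,g\) have a unique cyclically monotone coupling. It is induced by the gradient of a convex function \(u\), and we write \(T[f,g]=\nabla u\). Second, if \(f,g\in\cF\), then \(T[f,g]\) is a smooth diffeomorphism of \(\R^d\) by \cite[Theorem~1]{CF}. Its inverse is \(T[g,f]=\nabla u^*\), and
\[
g(\nabla u)\det D^2u=f.
\]
In this notation \(T_{\mu,\nu}=T[\varphi_\sigma*\mu,\varphi_\sigma*\nu]\). The following qualitative statement is standard; compare \cite{Segers}.

\begin{lemma}\label{lem:cont}
Let \(f_j,g_j\in\cF\) converge in \(L_1\) to densities \(f,g\).
\begin{enumerate}
\item[(i)] If \(f>0\) on an open ball \(B\), then \(T[f_j,g_j]\to T[f,g]\) almost everywhere on \(B\).
\item[(ii)] If the convergence holds in \(\cF\), then \(T[f_j,g_j]\to T[f,g]\) in \(C^\infty\).
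\end{enumerate}
\end{lemma}

\begin{proof}
Write \(T_j=\nabla u_j\) and \(T=\nabla u\), with potentials vanishing at the center of \(B\). The induced couplings are tight, and cyclical monotonicity passes to weak limits. They therefore converge to the coupling induced by \(T\). Hence for almost every \(z\in B\) there are \(z_j\to z\) with \(T_j(z_j)\to T(z)\).

Given a compact subset of \(B\), choose finitely many such points \(z\) whose convex hull contains a neighborhood of it. The inequalities \(\langle T_j(x),z_j-x\rangle\le\langle T_j(z_j),z_j-x\rangle\) bound \(T_j\) on that compact set. Any locally uniform subsequential limit of \(u_j\) has \(T(z)\) as a subgradient for almost every \(z\in B\), so it equals \(u\). Gradients of convergent convex functions converge wherever the limit is differentiable. This proves (i).

In case (ii), \(u_j\to u\) and \(\nabla u_j\to\nabla u\) locally uniformly on \(\R^d\). The function \(u\) is superlinear because \(\nabla u\) is onto. Given \(R\), choose \(c>\max_{\overline B_{R+1}}u\). For large \(j\), the convex sets \(\{u_j<c\}\) contain \(B_{R+1}\) and lie in a fixed ball. On them \(\det D^2u_j=f_j/g_j(\nabla u_j)\) lies between two positive constants. Caffarelli's interior estimates \cite[Chapter~4]{Figalli} give uniform \(C^{1,\alpha}\) bounds. The right-hand side is then uniformly H\"older in the interior, so they also give uniform \(C^{2,\alpha}\) bounds. Schauder estimates bound all higher derivatives on \(B_R\), and (ii) follows.
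\end{proof}

\begin{remark}
No growth bound on \(u\) is used below. The quadratic envelope stated in \cite[Lemma~2.2]{YZ} can in fact fail. If \(\mu=\delta_0\) and \(|u|\le C(1+|x|^2)\), then convexity gives \(|\nabla u|\le C(1+|x|)\), which forces \(\nu\) to have all moments. Our proofs do not rely on results of \cite{YZ}.
\end{remark}

\subsection{A linear equation with integrable data}

Call a smooth field \(A\) of symmetric positive definite matrices \emph{admissible} if \(\int_{B_r}\tr A=O(r)\) as \(r\to\infty\). Put
\[
\cL_Aw=\dv(A\nabla w),\qquad \cE_A(w)=\int\langle A\nabla w,\nabla w\rangle.
\]
Fix \(\chi\in C_c^\infty(B_2)\) with \(0\le\chi\le1\) and \(\chi=1\) on \(B_1\), and let \(\chi_r=\chi(\cdot/r)\). Admissibility gives
\begin{equation}\label{eq:capacity}
\cE_A(\chi_r)\to0\qquad(r\to\infty).
\end{equation}
We solve \(\cL_Aw=h\) by Stampacchia's duality method \cite{Stampacchia}.

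\begin{lemma}\label{lem:green}
Let \(A\) be admissible, and let \(\xi\in C_c^\infty(B_R)\) have integral zero. There is a unique bounded smooth function \(G=G_A\xi\) with \(\cL_AG=\xi\) and \(G(0)=0\). It satisfies
\[
\cE_A(G)<\infty,\qquad \|G\|_\infty\le C\|\xi\|_\infty,
\]
where \(C\) depends only on \(d\), \(R\), and the ellipticity bounds of \(A\) on \(B_{R+1}\). If admissible fields \(A_j\) converge to \(A\) in \(C^\infty\), then \(G_{A_j}\xi\to G_A\xi\) locally uniformly.
\end{lemma}

\begin{proof}
For \(r>R+1\), let \(G^r\) solve the Neumann problem
\[
\int_{B_r}\langle A\nabla G^r,\nabla\zeta\rangle=-\int\xi\zeta,
\qquad\zeta\in H^1(B_r),
\]
with mean zero on \(B_{R+1}\). Taking \(\zeta=G^r\) and using the Poincar\'e inequality on \(B_{R+1}\) gives \(\|G^r\|_{L_2(B_{R+1})}\le C\|\xi\|_\infty\). The local boundedness estimate \cite[Theorem~8.17]{GT} then gives \(b:=\sup_{B_R}|G^r|\le C\|\xi\|_\infty\).

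The functions \((\pm G^r-b)_+\) vanish on \(B_R\). Using them as test functions shows that their gradients vanish, so \(|G^r|\le b\) on all of \(B_r\). By interior estimates, a subsequence converges in \(C^\infty\) to a bounded solution. We subtract its value at the origin.

For any bounded solution, testing with \(\chi_r^2G\) yields
\[
\int\chi_r^2\langle A\nabla G,\nabla G\rangle
\le2\int|\xi G|+4\|G\|_\infty^2\,\cE_A(\chi_r).
\]
By \eqref{eq:capacity}, the energy is finite, and it is zero when \(\xi=0\). This proves uniqueness. Finally, the functions \(G_{A_j}\xi\) are uniformly bounded and precompact in \(C^\infty\), and uniqueness identifies each limit point.
\end{proof}

\begin{lemma}\label{lem:inverse}
Let \(A\) be admissible and \(h\in E\). There is a smooth function \(\cK_Ah\), unique up to a constant, such that
\begin{equation}\label{eq:duality}
\int\xi\,\cK_Ah=\int h\,G_A\xi
\qquad\text{for all }\xi\in C_c^\infty\text{ with }\int\xi=0.
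\end{equation}
It solves \(\cL_A\cK_Ah=h\), and
\begin{equation}\label{eq:Kbound}
\|\nabla\cK_Ah\|_{k,R}\le C[h]_{k,R+1}.
\end{equation}
One constant \(C\) serves all admissible fields in a \(C^\infty\)-neighborhood of \(A\). The map \((A,h)\mapsto\nabla\cK_Ah\in C^\infty\) is jointly continuous.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:green}, \eqref{eq:duality} defines a distribution modulo constants. For \(\zeta\in C_c^\infty\) we have \(G_A\cL_A\zeta=\zeta-\zeta(0)\). Hence \(\cL_A\cK_Ah=h\), and \(\cK_Ah\) is smooth by elliptic regularity. Taking the supremum in \eqref{eq:duality} over \(\xi\) supported in \(B_{R+1}\) with \(\|\xi\|_\infty\le1\) gives
\[
\inf_{c\in\R}\|\cK_Ah-c\|_{L_1(B_{R+1})}\le C\|h\|_1.
\]
Interior elliptic estimates now give \eqref{eq:Kbound}. The constant depends on \(A\) only through its ellipticity bounds and finitely many derivatives on \(B_{R+2}\).

Suppose \(A_j\to A\) and \(h_j\to h\). Lemma~\ref{lem:green} and dominated convergence give \(\int h_jG_{A_j}\xi\to\int hG_A\xi\). Thus \(\nabla\cK_{A_j}h_j\to\nabla\cK_Ah\) as distributions. The bounds \eqref{eq:Kbound} upgrade this to convergence in \(C^\infty\).
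\end{proof}

\subsection{An exact linearization}

The equation \(\cL_Aw=h\) has many unbounded solutions on \(\R^d\). The next proposition shows that optimal transport selects \(\cK_Ah\), however fast the potentials grow. We interpolate the potentials linearly, as in \cite{DM}, and use a truncation from the theory of renormalized solutions \cite{DMOP}.

\begin{proposition}\label{prop:exact}
Let \(f_0,f_1,g\in\cF\) and \(T[f_i,g]=\nabla u_i\). Set \(u_t=(1-t)u_0+tu_1\) and
\[
A_t=g(\nabla u_t)\det(D^2u_t)\,(D^2u_t)^{-1},\qquad
\bar A=\int_0^1A_t\,dt.
\]
Then \(\bar A\) is admissible, and
\[
T[f_1,g]-T[f_0,g]=\nabla\cK_{\bar A}(f_1-f_0).
\]
\end{proposition}

\begin{proof}
Each \(u_t\) is superlinear and has positive definite Hessian. Hence \(\nabla u_t\) is a diffeomorphism of \(\R^d\), and its inverse \(S_t(y)\) is smooth in \((t,y)\).

\emph{Admissibility.} Let \(H(x)=(r^2+|x|^2)^{1/2}\). This function is convex, \(|\nabla H|\le1\), and \(D^2H\ge(3r)^{-1}I_d\) on \(B_r\). Since \(DS_t\) is symmetric positive definite, the field \(V=\nabla H\circ S_t\) satisfies
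\[
\dv V=\tr\bigl(D^2H(S_t)\,DS_t\bigr)\ge(3r)^{-1}\ind\{|S_t|<r\}\tr DS_t\ge0.
\]
Integration by parts gives \(\int\chi_sg\dv V\le\|\nabla g\|_1+C/s\). Let \(s\to\infty\) and change variables to get
\[
\int_{B_r}\tr A_t=\int_{\{|S_t|<r\}}g\tr DS_t\le3r\|\nabla g\|_1.
\]

\emph{An energy identity.} Put \(w=u_1-u_0\) and \(h=f_1-f_0\). Differentiating \(\nabla u_t(S_t(y))=y\) gives \(\partial_tS_t=-\{(D^2u_t)^{-1}\nabla w\}\circ S_t\). For smooth \(\zeta\), therefore,
\[
\zeta(S_0(y))-\zeta(S_1(y))
=\int_0^1\langle(D^2u_t)^{-1}\nabla w,\nabla\zeta\rangle(S_t(y))\,dt.
\]
Integrating against \(g(y)\,dy\) and changing variables gives
\begin{equation}\label{eq:weak}
-\int\zeta h=\int\langle\bar A\nabla w,\nabla\zeta\rangle.
\end{equation}
For compactly supported \(\zeta\), this is justified by Fubini's theorem, so \(\cL_{\bar A}w=h\). For \(\zeta=\arctan(w/k)\), it is justified by Tonelli's theorem, because \(\zeta\) is bounded and the integrand on the right is nonnegative. The latter choice gives
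\begin{equation}\label{eq:trunc}
\omega_k:=\frac1k\int_{\{|w|\le2k\}}\langle\bar A\nabla w,\nabla w\rangle
\le5\int|\arctan(w/k)|\,|h|\longrightarrow0\qquad(k\to\infty).
\end{equation}

\emph{Identification of \(w\).} Let \(\xi\in C_c^\infty\) have integral zero, and put \(G=G_{\bar A}\xi\). Choose \(\eta\in C_c^\infty((-2,2))\) with \(0\le\eta\le1\) and \(\eta=1\) on \([-1,1]\). Let \(\Theta_k(s)=\int_0^s\eta(t/k)\,dt\). Test \(\cL_{\bar A}w=h\) with \(\chi_r\eta(w/k)G\), and test \(\cL_{\bar A}G=\xi\) with \(\chi_r\Theta_k(w)\). The terms containing \(\nabla\chi_r\) are bounded by
\[
\|G\|_\infty(k\omega_k)^{1/2}\cE_{\bar A}(\chi_r)^{1/2}
\quad\text{and}\quad
2k\,\cE_{\bar A}(G)^{1/2}\cE_{\bar A}(\chi_r)^{1/2},
\]
and they vanish as \(r\to\infty\). The term \(\int\chi_r\eta(w/k)\langle\bar A\nabla w,\nabla G\rangle\) occurs in both identities. Subtracting them leaves
\[
\Bigl|\int\xi\,\Theta_k(w)-\int h\,\eta(w/k)G\Bigr|
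\le\|\eta'\|_\infty\|G\|_\infty\,\omega_k.
\]
By \eqref{eq:trunc}, letting \(k\to\infty\) gives \(\int\xi w=\int hG\), which is \eqref{eq:duality}.
\end{proof}

\section{Main rate results under finite moments}\label{sec:rate}

For \(f,g\in\cF\) and \(T=T[f,g]=\nabla u\), put \(A=f(D^2u)^{-1}\) and \(A^*=g(D^2u^*)^{-1}\). Both fields are admissible, by Proposition~\ref{prop:exact} with equal sources. Define a continuous linear map from \(E^2\) to \(C^\infty\) by
\begin{equation}\label{eq:derivative}
\dot T(h,h')=\nabla\cK_Ah-DT\,\{(\nabla\cK_{A^*}h')\circ T\}.
\end{equation}
The next theorem shows that the effect of a distant perturbation on a compact set is at most proportional to its mass.

\begin{theorem}[Stability and differentiability]\label{thm:diff}
Let \(f,g\in\cF\).
\begin{enumerate}
\item[(i)] For all \(k,R\), there are \(C,R'\) and a neighborhood of \((f,g)\) in \(\cF^2\) on which
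\[
\|T[f_1,g_1]-T[f_0,g_0]\|_{k,R}
\le C\bigl([f_1-f_0]_{k,R'}+[g_1-g_0]_{k,R'}\bigr).
\]
\item[(ii)] Let \((f_j,g_j)\to(f,g)\) in \(\cF^2\), \((h_j,h_j')\to(h,h')\) in \(E^2\), and \(t_j\downarrow0\). If \(f_j+t_jh_j\) and \(g_j+t_jh_j'\) belong to \(\cF\), then
\[
t_j^{-1}\bigl(T[f_j+t_jh_j,g_j+t_jh_j']-T[f_j,g_j]\bigr)\to\dot T(h,h')
\quad\text{in }C^\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Given two pairs \((f_0,g_0)\) and \((f_1,g_1)\), put \(T_i=T[f_1,g_i]\) and \(S_i=T_i^{-1}\). Proposition~\ref{prop:exact} provides admissible fields \(\bar A,\bar A^*\) with
\[
T_0-T[f_0,g_0]=\nabla\cK_{\bar A}(f_1-f_0),\qquad
S_1-S_0=\nabla\cK_{\bar A^*}(g_1-g_0).
\]
The matrix field \(M=\int_0^1DS_0((1-s)T_0+sT_1)\,ds\) is positive definite, and
\[
M(T_1-T_0)=S_0\circ T_1-S_0\circ T_0=-(S_1-S_0)\circ T_1.
\]
Consequently,
\[
T[f_1,g_1]-T[f_0,g_0]
=\nabla\cK_{\bar A}(f_1-f_0)-M^{-1}\{(\nabla\cK_{\bar A^*}(g_1-g_0))\circ T_1\}.
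\]
As both pairs tend to \((f,g)\), Lemma~\ref{lem:cont} gives \(\bar A\to A\), \(\bar A^*\to A^*\), \(T_1\to T\), and \(M^{-1}\to DT\), all in \(C^\infty\). Both claims now follow from Lemma~\ref{lem:inverse}.
\end{proof}

The lower bound will require a version for densities that are discontinuous or zero far from the origin.

\begin{corollary}\label{cor:rough}
For \(f,g\in\cF\), there are \(k_0,R_0,C\) and \(\eps_0>0\) with the following property. Let \(f_0,f_1,g_0,g_1\) be probability densities that are smooth on \(\overline B_{R_0}\) and satisfy \(\|f_i-f\|_{k_0,R_0}+\|g_i-g\|_{k_0,R_0}\le\eps_0\). Then, almost everywhere on \(B_1\),
\[
|T[f_1,g_1]-T[f_0,g_0]|\le C\bigl([f_1-f_0]_{0,R_0}+[g_1-g_0]_{0,R_0}\bigr).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:diff}(i) with \(k=0\) and \(R=1\). Its neighborhood contains one defined by a single norm \(\|\cdot\|_{k_0,r}\), with \(r\ge\max(R',1)\). Put \(R_0=2r\), and take \(\eps_0\) small enough that the four densities are also positive on \(\overline B_{R_0}\). Replace each of them, say \(p\), by
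\[
\chi_rp+c_s(1-\chi_r)(p*\varphi_s),
\]
where \(c_s\) normalizes the mass. This density lies in \(\cF\), equals \(p\) on \(B_r\), and tends to \(p\) in \(L_1\) as \(s\downarrow0\). Apply the theorem and pass to the limit by Lemma~\ref{lem:cont}(i).
\end{proof}

We now return to Gaussian smoothing. Let \(\sigma'=\sigma/\sqrt2\), and put \(\|\alpha\|_*=\|\varphi_{\sigma'}*\alpha\|_1\) for a finite signed measure \(\alpha\). Since \(\varphi_\sigma=\varphi_{\sigma'}*\varphi_{\sigma'}\),
\begin{equation}\label{eq:half}
[\varphi_\sigma*\alpha]_{k,R}\le C_k\|\alpha\|_*.
\end{equation}
By Scheff\'e's lemma, weak convergence of laws implies convergence in \(\|\cdot\|_*\). Define
\[
\rho_{q,d}(n)=
\begin{cases}
n^{-q/(q+d)},&0<q<d,\\
n^{-1/2}\log n,&q=d,\\
n^{-1/2},&q>d.
\end{cases}
\]
This is the rate function of \cite{YZ} with the transport order \(p\) replaced by zero.

\begin{theorem}[Two-sample rate for the map]\label{thm:rate}
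Let \(q_\mu,q_\nu>0\) and \(K<\infty\). For all \(k,R\), as \(m,n\to\infty\),
\[
\|\widehat T_{m,n}-T_{\mu,\nu}\|_{k,R}
=O_\PP\{\rho_{q_\mu,d}(m)+\rho_{q_\nu,d}(n)\},
\]
uniformly over all laws with \(M_{q_\mu}(\mu)\le K\) and \(M_{q_\nu}(\nu)\le K\).
\end{theorem}

\begin{proof}
Moment balls are weakly compact, and hence compact for \(\|\cdot\|_*\). Theorem~\ref{thm:diff}(i), \eqref{eq:half}, and a finite cover give constants \(C\) and \(\eps_0>0\) such that
\begin{equation}\label{eq:lip}
\|T_{\mu',\nu'}-T_{\mu,\nu}\|_{k,R}\le C\bigl(\|\mu'-\mu\|_*+\|\nu'-\nu\|_*\bigr).
\end{equation}
Here \(\mu,\nu\) range over the moment balls, and \(\mu',\nu'\) are any laws for which the sum in parentheses is at most \(\eps_0\).

The rest is the usual shell computation \cite{GGNP,CMP}. Put \(v=\varphi_{\sigma'}*\mu\) and \(q=q_\mu\). Since \(\E\varphi_{\sigma'}(x-X_1)^2\le Cv(x)\),
\[
\E\|\mu_m-\mu\|_*\le C\int\min\{v,(v/m)^{1/2}\}.
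\]
Let \(\Sigma_0=B_1\) and \(\Sigma_j=B_{2^j}\setminus B_{2^{j-1}}\). The Markov and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:shell}
\int_{\Sigma_j}v\le C2^{-jq},\qquad\int_{\Sigma_j}v^{1/2}\le C2^{j(d-q)/2}.
\end{equation}
Use the second bound when \(2^j\le m^{1/(q+d)}\) and the first otherwise. This gives \(\E\|\mu_m-\mu\|_*\le C\rho_{q,d}(m)\). The same argument applies to \(\nu_n\), and Markov's inequality with \eqref{eq:lip} finishes the proof.
\end{proof}

\begin{remark}[Contamination]
Replacing a fraction \(\eps\) of a sample by arbitrary points moves its empirical measure by at most \(2\eps\) in \(\|\cdot\|_*\). By \eqref{eq:lip}, for small \(\eps\) this adds only \(C\eps\) to the error bound, wherever the new points lie.
\end{remark}

\section{Inference above the critical moment order}\label{sec:inference}

Fix laws \(\mu,\nu\), and put \(f=\varphi_\sigma*\mu\), \(g=\varphi_\sigma*\nu\), and \(T=T_{\mu,\nu}\). In this section \(m/(m+n)\to\lambda\in(0,1)\) and \(N_{m,n}=mn/(m+n)\). Using \eqref{eq:derivative}, define the influence functions
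\[
I_\mu(z)=\dot T(\varphi_\sigma(\cdot-z)-f,\,0),\qquad
I_\nu(z)=\dot T(0,\,\varphi_\sigma(\cdot-z)-g).
\]
They are centered under \(\mu\) and \(\nu\), respectively. By \eqref{eq:Kbound}, they are bounded uniformly in \(z\) in every norm \(\|\cdot\|_{k,R}\). Set
\[
\mathbb L_{m,n}=\frac1m\sum_{i=1}^mI_\mu(X_i)+\frac1n\sum_{j=1}^nI_\nu(Y_j).
\]
The second moments of \(N_{m,n}^{1/2}\mathbb L_{m,n}\) are bounded in each Sobolev space \(H^s(B_R)\), which gives tightness in \(C^\infty\). The multivariate central limit theorem then yields
\begin{equation}\label{eq:linearclt}
N_{m,n}^{1/2}\mathbb L_{m,n}\Rightarrow\GG\quad\text{in }C^\infty,
\end{equation}
where \(\GG\) is the centered Gaussian field with covariance
\[
(1-\lambda)\operatorname{Cov}\{I_\mu(X_1)\}+\lambda\operatorname{Cov}\{I_\nu(Y_1)\}.
\]

We first show that \(\GG\) describes the fluctuations for every pair of laws. The argument is the Efron--Stein linearization that del Barrio and Loubes \cite{dBL} used for costs.

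\begin{proposition}[Fluctuations without moments]\label{prop:fluct}
For arbitrary \(\mu,\nu\) and all \(k,R\), there are deterministic \(b_{m,n}\to0\) in \(C^k(\overline B_R)\) such that
\[
\|\widehat T_{m,n}-T-b_{m,n}-\mathbb L_{m,n}\|_{k,R}=o_\PP(N_{m,n}^{-1/2}).
\]
\end{proposition}

\begin{proof}
Let \(\mathcal H=H^s(B_R;\R^d)\) with an integer \(s>k+d/2\). Put \(\Delta(\mu',\nu')=\|\mu'-\mu\|_*+\|\nu'-\nu\|_*\). By Theorem~\ref{thm:diff}(i), \((\mu',\nu')\mapsto T_{\mu',\nu'}\) is Lipschitz into \(\mathcal H\) on some set \(\{\Delta\le2\eps_0\}\). Choose a Lipschitz function \(\theta\) equal to one on \([0,\eps_0]\) and zero on \([2\eps_0,\infty)\). Then
\[
\Psi(\mu',\nu')=\theta(\Delta(\mu',\nu'))\,(T_{\mu',\nu'}-T)
\]
is bounded and globally Lipschitz. Almost surely \(\Delta(\mu_m,\nu_n)\to0\), so eventually \(\Psi(\mu_m,\nu_n)=\widehat T_{m,n}-T\).

Let \(Q=\Psi(\mu_m,\nu_n)-\mathbb L_{m,n}\). Let \(Q'\) be obtained by replacing \(X_1\) with an independent copy \(X_1'\). Then \(m\|Q'-Q\|_{\mathcal H}\) is bounded by a constant. It tends to zero almost surely, by Theorem~\ref{thm:diff}(ii) with step \(1/m\) and direction \((\varphi_\sigma(\cdot-X_1')-\varphi_\sigma(\cdot-X_1),0)\). Thus \(\E\|Q'-Q\|_{\mathcal H}^2=o(m^{-2})\), and the same holds for the second sample. The Efron--Stein inequality, summed over an orthonormal basis, gives
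\[
\E\|Q-\E Q\|_{\mathcal H}^2=o(m^{-1}+n^{-1}).
\]
Take \(b_{m,n}=\E Q=\E\Psi(\mu_m,\nu_n)\), which tends to zero by bounded convergence.
\end{proof}

Above the critical order, no recentering is needed. Let \(\widehat T_{m,n}^*\) be the plug-in map computed from independent bootstrap resamples of sizes \(m\) and \(n\).

\begin{theorem}[CLT and bootstrap]\label{thm:clt}
Suppose \(M_q(\mu)+M_q(\nu)<\infty\) for some \(q>d\). Then, for all \(k,R\),
\[
\|\widehat T_{m,n}-T-\mathbb L_{m,n}\|_{k,R}=o_\PP(N_{m,n}^{-1/2}),
\]
and \(N_{m,n}^{1/2}(\widehat T_{m,n}-T)\Rightarrow\GG\) in \(C^\infty\). In each space \(C^k(\overline B_R)\), the conditional law of \(N_{m,n}^{1/2}(\widehat T_{m,n}^*-\widehat T_{m,n})\) converges weakly in probability to the law of \(\GG\).
\end{theorem}

\begin{proof}
A centered random element \(\xi\) of \(L_1(\R^d)\) satisfies the central limit theorem if \(\int\{\E\xi(x)^2\}^{1/2}dx<\infty\); see \cite[Chapter~10]{LT}. By \eqref{eq:shell}, this holds for \(\varphi_{\sigma'}(\cdot-X_1)-\varphi_{\sigma'}*\mu\) when \(q>d\), and likewise for \(\nu\). Hence
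\[
N_{m,n}^{1/2}\bigl(\varphi_{\sigma'}*(\mu_m-\mu),\ \varphi_{\sigma'}*(\nu_n-\nu)\bigr)
\]
converges in law in the Banach space of pairs of \(L_1\) functions with integral zero. The summands have bounded norm, so the bootstrap version has the same limit conditionally \cite{GZ}.

On this space consider
\[
(h,h')\longmapsto T[f+\varphi_{\sigma'}*h,\ g+\varphi_{\sigma'}*h']\in C^k(\overline B_R),
\]
defined when \(\varphi_{\sigma'}*\mu+h\) and \(\varphi_{\sigma'}*\nu+h'\) are nonnegative. Convolution with \(\varphi_{\sigma'}\) maps each coordinate continuously into \(E\). By Theorem~\ref{thm:diff}(ii), the displayed map is therefore Hadamard differentiable at zero, with a derivative that is continuous on the whole space. The delta method and its bootstrap form \cite[Theorems~3.9.4 and~3.9.11]{vdVW} give the expansion and the bootstrap statement. The limit in \(C^\infty\) follows from the expansion and \eqref{eq:linearclt}.
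\end{proof}

\begin{corollary}[Confidence bands and testing]\label{cor:band}
In the setting of Theorem~\ref{thm:clt}, suppose that \(\mu,\nu\) are not both point masses. Fix \(R>0\) and \(\alpha\in(0,1)\), and let \(\widehat c\) be the conditional \((1-\alpha)\)-quantile of \(\|\widehat T^*_{m,n}-\widehat T_{m,n}\|_{0,R}\). Then
\[
\PP\bigl\{|\widehat T_{m,n}(x)-T(x)|\le\widehat c\text{ for all }x\in B_R\bigr\}\to1-\alpha.
\]
The test that rejects when \(\|\widehat T_{m,n}-\mathrm{id}\|_{0,R}>\widehat c\) has asymptotic level \(\alpha\) if \(\mu=\nu\). Its power tends to one if \(\mu\ne\nu\).
\end{corollary}

\begin{proof}
Suppose that \(\GG\) vanishes on \(B_R\) almost surely. Then so does \(I_\mu(X_1)\). Applying \(\dv(A\,\cdot)\) gives \(\varphi_\sigma(\cdot-X_1)=f\) on \(B_R\), so \(X_1\) is constant. The same argument on \(T(B_R)\), with \(A^*\), shows that \(Y_1\) is constant. This case was excluded.

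The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function \cite[Chapter~4]{Bogachev}. Coverage thus follows from Theorem~\ref{thm:clt}. The level statement is the case \(T=\mathrm{id}\).

If \(T=\mathrm{id}\) on \(B_R\), then \(f=g\) there. Both densities are real analytic, so \(f=g\) everywhere and \(\mu=\nu\). Under an alternative, the test statistic therefore has a positive limit, while \(\widehat c\to0\) in probability.
\end{proof}

\section{A lower bound below the critical moment order}\label{sec:lower}

We construct laws for which \(T_{\mu,\nu}(0)\) is asymptotically proportional to the \(\ell_1\) norm of a long vector of unknown probabilities. In the construction, \(d\ge2\), \(\sigma=1\), \(\gamma=\gamma_1\), and \(\varphi=\varphi_1\). All parameters may depend on \(n\), and
\[
r=\log n,\qquad\ell=r^4.
\]

\subsection{Construction and routing of mass}

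Let \(L\) be a positive even integer. Put \(L'=2L+2\), \(D=\ell L\), and \(Q=[0,2L]^{d-2}\), omitting the factor \(Q\) when \(d=2\). Define two interlocking combs, each with a handle pointing at the origin:
\begin{align*}
\cW_-&=\ell\Bigl([-L',-1]e_1\ \cup\ \bigl(\{-L'\}\times[0,6L+3]\times Q\bigr)\ \cup\ \bigcup_{j=1}^L\bigl([-L',2L]\times\{6j\}\times Q\bigr)\Bigr),\\
\cW_+&=\ell\Bigl([1,L']e_1\ \cup\ \bigl(\{L'\}\times[0,6L+3]\times Q\bigr)\ \cup\ \bigcup_{j=1}^L\bigl([-2L,L']\times\{6j+3\}\times Q\bigr)\Bigr).
\end{align*}
For \(i\in\{1,\dots,L\}^d\), place between their teeth the points
\[
x_i=\ell(2i_1,\,6i_2+1,\,2i_3,\dots,2i_d),\qquad y_i=x_i+\ell e_2.
\]
We call \(\{x_i,y_i\}\) a \emph{valve}. A surplus at \(x_i\) will drain into \(\cW_-\), and a shortage at \(y_i\) will be filled from \(\cW_+\). The whole configuration lies in \(B_{CD}\).

For each \(i\), choose a chain of points in \(\cW_-\) from \(x_i-\ell e_2\) to \(-\ell e_1\), and a chain in \(\cW_+\) from \(\ell e_1\) to \(y_i+\ell e_2\). These endpoints are joined within the combs by paths of length at most \(CD\). We may therefore take chains with at most \(CD^2\) points and steps of length at most \(1/D\). The squared steps of each chain then sum to at most \(C\).

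Let \(a>0\) and \(0<\tau\le1\). Let \(\omega\) put mass \(a\tau\) at each point of each chain, counted with multiplicity. For numbers \(t_i\) with \(|t_i|\le a\tau\) and \(\sum_it_i=0\), set
\begin{equation}\label{eq:laws}
\mu=a_0\delta_0+\omega+\sum_i(a+t_i)\delta_{x_i},\qquad
\nu=a_0\delta_0+\omega+\sum_ia\,\delta_{y_i},\qquad
J=\frac12\sum_i|t_i|,
\end{equation}
where \(a_0\) makes the total mass one. The next two lemmas concern any sequence of such laws with
\begin{equation}\label{eq:regime}
a_0\to1,\qquad J\ge1/n.
\end{equation}
In particular \(J\le1-a_0\to0\).

The \emph{components} are the origin, the two combs, and the individual valves. Assign them levels and dual values as follows, with \(\phi\) defined on the support of \(\mu\) and \(\psi\) on that of \(\nu\):
\[
\begin{array}{c|ccccc}
&\text{valve, }t_i\ge0&\cW_-&\{0\}&\cW_+&\text{valve, }t_i<0\\\hline
\lev&1&2&3&4&5\\
\phi/\ell^2&2&1&0&-1&-1\\
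\psi/\ell^2&-1&-1&0&1&2
\end{array}
\]
Let \(x\in\operatorname{supp}\mu\) and \(y\in\operatorname{supp}\nu\) lie in different components. Then \(|x-y|\ge\ell\). Call \((x,y)\) \emph{forward} if \(\lev y=\lev x+1\) and \(|x-y|<2\ell\). We claim that
\begin{equation}\label{eq:slack}
\phi(x)+\psi(y)=\ell^2\ \text{ for forward pairs},\qquad
\phi(x)+\psi(y)\le\tfrac45|x-y|^2\ \text{ otherwise}.
\end{equation}
The equality is read from the table. For two different valves, the sum is at most \(4\ell^2\) and \(|x-y|^2\ge5\ell^2\). In all other cases the sum is at most \(3\ell^2\), which suffices if \(|x-y|\ge2\ell\). The remaining pairs join the origin and a comb, or \(x_i\) and \(\cW_-\), or \(\cW_+\) and \(y_i\). Each of these is forward or has a negative sum.

Write \(T=T_{\mu,\nu}\). By the gluing lemma, there are random vectors with \((X,Z)\sim\mu\otimes\gamma\) and \((Y,Z')\sim\nu\otimes\gamma\) such that \(U=X+Z\) and \(V=Y+Z'\) satisfy \(V=T(U)\). Put \(W=|Z|+|Z'|\), and partition the probability space as follows.
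\begin{itemize}
\item On \(\cA_0\), \(W\le r\) and \(X,Y\) lie in the same component.
\item On \(\cA_j\), for \(1\le j\le4\), \(W\le r\) and \((X,Y)\) is forward with \(\lev X=j\).
\item The remaining event is \(\cR\).
\end{itemize}

\begin{lemma}\label{lem:routing}
Under \eqref{eq:regime}, \(\PP(\cR)=o(J)\) and \(\PP(\cA_j)=J+o(J)\) for \(1\le j\le4\).
\end{lemma}

\begin{proof}
We first couple \(\mu\) and \(\nu\) explicitly. Send mass \(\min(a,a+t_i)\) from \(x_i\) to \(y_i\). If \(t_i>0\), shift mass \(t_i\) one step along the sequence consisting of \(x_i\), its chain in \(\cW_-\), and the origin. If \(t_i<0\), shift mass \(|t_i|\) one step along the sequence consisting of the origin, the chain in \(\cW_+\), and \(y_i\). Leave all other mass in place.

This is a coupling for large \(n\), because \(|t_i|\le a\tau\) and the origin both sends and receives \(J\le a_0\). Every move other than a step within a chain costs exactly \(\phi+\psi\). Since convolution does not increase \(W_2\),
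\[
\E|U-V|^2\le\int\phi\,d\mu+\int\psi\,d\nu+CJ.
\]
Let \(v(z)=\ell e_2\) at valve points and \(v(z)=0\) elsewhere, and define
\[
S=|U-V|^2-\phi(X)-\psi(Y)+2\langle v(X),Z\rangle-2\langle v(Y),Z'\rangle.
\]
The last two terms are centered, so \(\E S\le CJ\).

If \(X,Y\) lie in the same valve, then \(S=|Z-Z'|^2\). If they lie in the same comb or both at the origin, then \(S=|U-V|^2\). Thus \(S\ge0\) on \(\cA_0\). For different components,
\[
S\ge|X-Y|^2-\phi(X)-\psi(Y)-4W|X-Y|.
\]
By \eqref{eq:slack}, for large \(n\) we get \(S\ge-4\ell r\) on \(\cA_1,\dots,\cA_4\), and \(S\ge\ell^2/10\) on \(\cR\cap\{W\le r\}\). Also \(S\ge-4\ell^2-2\ell W\) always, and \(\PP(W>r)\) decays faster than every power of \(n\). Hence
\begin{equation}\label{eq:gap}
CJ\ge\frac{\ell^2}{10}\PP(\cR)-4\ell r\sum_{j=1}^4\PP(\cA_j)-o(J).
\end{equation}

For \(1\le j\le4\), the variable \(\ind\{\lev X\le j\}-\ind\{\lev Y\le j\}\) has mean \(J\). Outside \(\cR\), it is the indicator of \(\cA_j\). Therefore \(|\PP(\cA_j)-J|\le\PP(\cR)\). Substituting this in \eqref{eq:gap} gives \(\PP(\cR)\le CJr/\ell=o(J)\), and both claims follow.
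\end{proof}

\begin{lemma}\label{lem:response}
Under \eqref{eq:regime}, \(T_{\mu,\nu}(0)=\sqrt{2\pi}\,Je_1+o(J)\).
\end{lemma}

\begin{proof}
The smoothed densities \(f,g\) tend to \(\varphi\) in \(\cF\). By Lemma~\ref{lem:cont}, \(T\) and \(T^{-1}\) tend to the identity locally uniformly. Thus the sets
\[
\Lambda=\{x:|x|\le r,\ |T(x)|\le r\},\qquad\Lambda'=T(\Lambda)
\]
eventually contain any fixed ball. We show that both are close to half-spaces.

Outside \(\cR\), the event \(\{X=0,\ U\notin\Lambda\}\) coincides with \(\cA_3\). Its probability is \(a_0\gamma(\Lambda^c)\), so \(\gamma(\Lambda^c)=J+o(J)\) by Lemma~\ref{lem:routing}. On \(\cA_3\) we have \(U=Z\) and \(V=se_1+Z'\) with \(s\ge\ell\). For each \(x\in\Lambda\), monotonicity of \(T\) gives
\[
0\le\langle U-x,V-T(x)\rangle\le s\langle U-x,e_1\rangle+4r^2.
\]
Let \(b=\sup\{z_1:z\in\Lambda\}\le r\). Then \(\langle U,e_1\rangle\ge b-4r^2/\ell\) on \(\cA_3\). Consequently,
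\[
\{z_1>b\}\subset\Lambda^c,\qquad
\gamma\bigl(\Lambda^c\cap\{z_1<b-4r^2/\ell\}\bigr)\le\PP(\cR)/a_0=o(J).
\]
The standard normal hazard rate is at most \(1+r\) on \((-\infty,r]\), so
\[
\gamma\{b-4r^2/\ell\le z_1\le b\}\le(e^{Cr^3/\ell}-1)\,\gamma\{z_1>b\}=o(J).
\]
Let \(\Phi\) be the standard normal distribution function and \(b_J=\Phi^{-1}(1-J)\). We have proved the first of the two estimates
\begin{equation}\label{eq:halfspaces}
\gamma(\Lambda\triangle\{z_1\le b_J\})=o(J),\qquad
\gamma(\Lambda'\triangle\{z_1\ge-b_J\})=o(J).
\end{equation}
The second follows in the same way from \(T^{-1}\) and \(\cA_2\), on which \(V=Z'\) and \(U=-se_1+Z\) with \(s\ge\ell\).

Let \(f_1,g_1\) be the normalized restrictions of \(f\) to \(\Lambda\) and of \(g\) to \(\Lambda'\). The map \(T\) pushes \(f_1\) to \(g_1\), so \(T[f_1,g_1]=T\) almost everywhere on \(\Lambda\). Compare these densities with
\[
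f_0=\frac{\varphi\ind\{z_1\le b_J\}}{1-J},\qquad
g_0=\frac{\varphi\ind\{z_1\ge-b_J\}}{1-J},
\]
for which
\[
T[f_0,g_0](z)=\bigl(\Phi^{-1}(\Phi(z_1)+J),z_2,\dots,z_d\bigr).
\]

All nonzero atoms of \(\mu,\nu\) lie outside \(B_\ell\). Hence \(f-a_0\varphi\) and \(g-a_0\varphi\) are \(o(J)\) on \(\overline B_r\), both uniformly and in \(L_1\). By \eqref{eq:halfspaces}, the common normalizing constant of \(f_1,g_1\) is \(a_0(1-J)+o(J)\), and
\[
[f_1-f_0]_{0,R}+[g_1-g_0]_{0,R}=o(J)
\]
for each fixed \(R\). On every fixed ball, all four densities converge to \(\varphi\) with all derivatives. Corollary~\ref{cor:rough}, applied at \((\varphi,\varphi)\), gives \(T-T[f_0,g_0]=o(J)\) almost everywhere on \(B_1\), uniformly. Both maps are continuous there, and \(\Phi^{-1}(\frac12+J)=\sqrt{2\pi}J+o(J)\).
\end{proof}

\subsection{The minimax bound}

It remains to show that \(J\) is hard to estimate. We use the moment-matching method of \cite{LNS,CL}. A different reduction to an \(\ell_1\) problem was used for the Wasserstein distance in \cite{NR}.

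\begin{theorem}[No root-\(n\) estimation for \(q<d\)]\label{thm:lower}
Let \(d\ge2\), \(\sigma>0\), \(0<q<d\), and \(K>1\). Put
\[
\beta_0=\frac{q+2}{q+d+4}<\frac12.
\]
For every \(\beta>\beta_0\),
\[
\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{M_q(\mu),M_q(\nu)\le K}
\PP\bigl\{|\widehat\theta-T_{\mu,\nu}(0)|>n^{-\beta}\bigr\}\ge\frac12.
\]
The infimum is over all estimators based on \(n\) observations from each law. The bound also holds if the estimator is given \(\nu\).
\end{theorem}

\begin{proof}
First take \(\sigma=1\). Fix \(0<\eps<\min(\beta-\beta_0,1/2)\). Choose the even integer \(L\) so that \(D=\ell L\sim n^{1/(q+d+4)}\), and set
\[
a=D^{-q-d},\qquad\tau=D^{-2}n^{-\eps}.
\]
In \eqref{eq:laws}, the mass outside the origin is at most \(L^da(1+CD^2\tau)\le CD^{-q}\ell^{-d}\). Thus \(a_0\to1\), and \(\int|x|^q\,d(\mu+\nu)\le C\ell^{-d}\to0\) uniformly in \((t_i)\). The laws therefore belong to the moment ball for large \(n\). This remains true after dilation by \(\sigma\), which multiplies \(T_{\mu,\nu}(0)\) by \(\sigma\). It is thus enough to treat \(\sigma=1\).

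Fix an integer \(k>1/\eps\). Since \(|s|\) is not a polynomial on \([-1,1]\), some finite signed measure there annihilates all polynomials of degree at most \(k\) but not \(|s|\). Normalize its positive and negative parts, and average each with \(\delta_1\). This gives laws \(P_0,P_1\) on \([-1,1]\) with the same first \(k\) moments and with distinct positive values \(c_\iota=\int|s|\,dP_\iota\), \(\iota=0,1\).

Group the valves into \(N=L^d/2\) pairs. Under hypothesis \(\iota\), draw \(s_1,\dots,s_N\) independently from \(P_\iota\). Give the two valves of pair \(j\) the perturbations \(a\tau s_j\) and \(-a\tau s_j\). The law \(\nu\) does not depend on these choices, and \(J=a\tau\sum_j|s_j|\). Put
\[
J_n=Na\tau\asymp n^{-\beta_0-\eps}\ell^{-d},
\]
so that \(J_n\gg n^{-\beta}+n^{-1}\). By the law of large numbers, \(J/J_n\to c_\iota\) in probability. Lemma~\ref{lem:response} holds along every sequence of perturbations with \(J\ge1/n\), and hence uniformly over them. It follows that
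\begin{equation}\label{eq:separation}
T_{\mu,\nu}(0)/J_n\to\sqrt{2\pi}\,c_\iota e_1
\quad\text{in probability under hypothesis }\iota.
\end{equation}

Next we compare the two laws of the data. For each \(X_l\), record the pair of valves containing it, or its position if it is not at a valve. The law of this record does not depend on \((s_j)\). Pair \(j\) receives \(n_j\sim\operatorname{Bin}(n,2a)\) observations. Given the record, the remaining data are \(n_j\) signs \(\epsilon_1,\dots,\epsilon_{n_j}\) for each pair, indicating which valve was hit. These sign vectors are independent across pairs. With respect to the uniform law, they have densities
\[
p_{\iota,j}(\epsilon)=\int\prod_{l=1}^{n_j}(1+\tau s\epsilon_l)\,P_\iota(ds).
\]
Products of distinct signs are orthonormal, and the first \(k\) moments match. Therefore
\[
\|p_{0,j}-p_{1,j}\|_{L_2}^2\le4\sum_{l>k}\binom{n_j}{l}\tau^{2l}.
\]
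We have \(\E\binom{n_j}{l}\le(2na)^l/l!\), \(na\tau^2\sim n^{-2\eps}\), and \(N\le n\). By subadditivity over pairs and Jensen's inequality, the total variation distance between the two laws of the data is at most
\[
N\Bigl(\sum_{l>k}\frac{(2na\tau^2)^l}{l!}\Bigr)^{1/2}\le Cn^{1-\eps(k+1)}\to0.
\]

The two error probabilities of any test thus sum to at least \(1-o(1)\). Apply this to the test that selects whichever of \(\sqrt{2\pi}c_0J_ne_1\) and \(\sqrt{2\pi}c_1J_ne_1\) is nearer to \(\widehat\theta\). By \eqref{eq:separation}, outside an event of vanishing prior probability, an error forces \(|\widehat\theta-T_{\mu,\nu}(0)|\ge|c_1-c_0|J_n>n^{-\beta}\). This proves the theorem.
\end{proof}

\begin{corollary}[Critical moment order]
Let \(d\ge2\) and \(K>1\), and consider estimating \(T_{\mu,\nu}\) in the norm \(\|\cdot\|_{k,R}\), uniformly over \(M_q(\mu),M_q(\nu)\le K\), from two samples of size \(n\). If \(q>d\), the plug-in estimator attains the rate \(n^{-1/2}\). If \(0<q<d\), no estimator does, and the supremum of attainable exponents lies in
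\[
\Bigl[\frac{q}{q+d},\ \frac{q+2}{q+d+4}\Bigr].
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:rate} and~\ref{thm:lower}.
\end{proof}

For fixed \(q\), both endpoints are of order \(1/d\). Under heavy tails, the curse of dimensionality therefore survives smoothing, even at a single point.

\section{Extensions and limitations}\label{sec:ext}

Theorem~\ref{thm:diff} does not involve the Gaussian kernel, so the limit theorem extends to other positive kernels.

\begin{proposition}[Other kernels]
Let \(\kappa\in\cF\) be bounded, with bounded derivatives of every order. Suppose that \(\kappa,\mu,\nu\) have a finite moment of order \(q>d\) and that \(m/(m+n)\to\lambda\in(0,1)\). Then
\[
N_{m,n}^{1/2}\bigl(T[\kappa*\mu_m,\kappa*\nu_n]-T[\kappa*\mu,\kappa*\nu]\bigr)
\]
converges in law in \(C^\infty\) to a centered Gaussian field.
\end{proposition}

\begin{proof}
All the convolutions lie in \(\cF\). We have \(\E\kappa(x-X_1)^2\le C(\kappa*\mu)(x)\), and \eqref{eq:shell} holds for \(v=\kappa*\mu\). Hence \(\kappa(\cdot-X_1)\) satisfies the central limit theorem in \(L_1\). It is bounded in each \(H^s(B_R)\), so its normalized centered sums are also tight in \(C^\infty\). They therefore converge in \(E\), as do those of the second sample. Apply Theorem~\ref{thm:diff}(ii) and the delta method in metrizable vector spaces \cite[Theorem~3.9.4]{vdVW}.
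\end{proof}

The assumption \(d\ge2\) in Theorem~\ref{thm:lower} is necessary. On the line, the map is the composition of a smoothed distribution function and a smoothed quantile function. These have local root-\(n\) limits without any moments.

Several questions remain open. At \(q=d\), Theorem~\ref{thm:rate} gives the exponent \(1/2\), but we do not know whether a logarithmic loss is needed. For \(q<d\), the two bounds on the exponent do not coincide. The lower bound is a minimax statement: its laws depend on \(n\), and it does not exhibit one fixed pair for which the central limit theorem fails. Finally, the results concern compact sets, a fixed bandwidth, and the quadratic cost. The interior regularity used in Lemma~\ref{lem:cont} is not available for general power costs.

\section{Conclusion}

With more than \(d\) moments, the Gaussian-smoothed Brenier map can be estimated at the parametric rate. It has a Gaussian limit and valid bootstrap bands under both the null and the alternative. With fewer than \(d\) moments and \(d\ge2\), the recentered fluctuations remain Gaussian, but undetectable imbalances in the tails can move the map at the origin by much more than \(n^{-1/2}\). No choice of estimator removes this obstruction.

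\section*{Data availability statement}

This work uses no data.

\end{document}
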